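# Potential Networks: Exact SHAP Without Giving Up Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact SHAP values can be computed efficiently for decision trees, tensor trains and related families, but they are #P-hard for neural networks with one hidden layer. This suggests that exact explanations must be paid for with expressive power. We prove that for baseline SHAP, and more generally for independent features, they need not be. Every bounded neural network is within $\varepsilon$, on every input, of a polynomially wider network of the same depth whose *exact* SHAP values are affine read-outs of its last hidden layer. These networks belong to a class, *potential networks*, that also contains every model with polynomial-size SHAP circuits.

We then determine how far this extends. For mixtures of $k$ product distributions we obtain overhead $n^{O(k)}$, and we prove that black-box constructions need $n^{\Omega(k)}$. Among semivalues, polynomial black-box overhead is possible exactly when the moment sequence is eventually rational. The Shapley value qualifies, whereas the Banzhaf value requires exponential overhead.

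## 1 Introduction

SHAP [1] attributes a prediction to the input features through a sum over exponentially many coalitions. Much work has sought model families for which this sum can be evaluated exactly. Polynomial-time algorithms exist for tree ensembles [2] and for deterministic decomposable circuits [3, 4]. Marzouk, Bassan and Katz [5] reached *tensor trains* (TTs) and placed the problem in $\mathsf{NC}^2$. Other tensor networks and product games are treated in [6, 7, 8].

Neural networks remain outside these families. For binarized networks, SHAP is #P-hard with one hidden layer, and the algorithm of [5] is exponential in the width. Architectures designed for exact SHAP limit the order or the number of feature interactions [10, 11, 12]. Behind all of this work lies one question: *how expressive can a model class be if its SHAP values must be exactly and efficiently computable?*

**Potential networks.** Hart and Mas-Colell [14] showed that Shapley values are the discrete derivatives of a single function, the *potential* of the game. Computing the potential from the game is hard, but computing the game from the potential is easy. We therefore let an unrestricted network represent the potential, and derive the prediction from it. The issue is whether the resulting models can express anything of interest. We show that they approximate every bounded, efficiently computable model.

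**Contributions.**

1. **A complete class for exact SHAP.** Under a fixed product distribution, potential networks have exact SHAP values for every setting of their weights. Conversely, any model with small SHAP circuits is a small potential network (Theorem 1).
2. **No loss of expressivity.** Every bounded model can be converted, in randomized polynomial time, into a potential network that is uniformly $\varepsilon$-close to it. Depth is preserved (Theorem 2).
3. **Dependent features and interactions.** The conversion extends to mixtures of $k$ product distributions and to interactions of order $k$, with overhead $n^{O(k)}$ (Theorem 3, Corollary 2). With masked inputs, it extends to every value function that can be estimated by sampling (Corollary 3).
4. **Matching limits.** For black-box conversions, the exponent $\Theta(k)$ is optimal, and we characterize the semivalues that admit polynomial overhead (Theorem 4).

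These results bear on both general questions raised in [5].

**Which models have parallel SHAP algorithms?** Under a product distribution, the circuit depth of SHAP equals that of the potential, up to one layer of weighted sums.

**Does width obstruct exact SHAP?** Not if an arbitrarily small change in the output is allowed. In that case, *adding* width removes the hardness.

The main text gives proof sketches. The appendix contains the full proofs.

## 2 Preliminaries

**Notation.** The input space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ is finite, and $n\ge2$. Our bounds depend on it only through $n$ and $\log|\mathcal X|$, so features may be floating-point numbers. A *model* is a function $f:\mathcal X\to\mathbb R$, and $\|f\|_\infty=\max_x|f(x)|$.

Networks are feed-forward, with arbitrary activations and an affine output layer. A network ending in a nonlinearity is given an additional identity layer.

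**Shapley values.** For a background distribution $P$, the marginal value function is $V_f(x,S)=\mathbb E_{z\sim P}f(x_S,z_{\bar S})$. The SHAP value of feature $i$ is

$$\phi_i f(x)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\big(V_f(x,S\cup\{i\})-V_f(x,S)\big).\tag{1}$$

It is linear in $f$ and in $P$, and $\|\phi_if\|_\infty\le2\|f\|_\infty$. For a product distribution, $q$ denotes the largest support size of a marginal. *Baseline SHAP* is the case $q=1$.

**Semivalues.** A probability measure $\mu$ on $[0,1]$ defines a *semivalue* $\phi^\mu$ [15]. It replaces the weights in (1) by $\int t^{|S|}(1-t)^{n-1-|S|}\,d\mu(t)$. Its *moment sequence* is $m(s)=\int t^{s-1}d\mu(t)$ for $s\ge1$, and we set $m(0)=0$. The Shapley value has $m(s)=1/s$. The Banzhaf value has $m(s)=2^{1-s}$.

## 3 Restrictions, Laplacians and Potential Networks

### 3.1 Restrictions

A *restriction* of $f$ is a function $f_{S,z}(x)=f(x_S,z_{\bar S})$. We call a model $g$ *self-explaining over $f$ with overhead $K$* if $g$ and all its attributions are affine combinations of one list of $K$ restrictions of $f$, with coefficients independent of $x$.

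Restricting a network changes only its first layer. If $f$ is a network, we can therefore place the $K$ restrictions side by side. The result has the same depth and activations as $f$, is $K$ times wider, and outputs both $g$ and its exact explanation.

### 3.2 Potential networks

Fix a product distribution $P$. Let $E_i$ be the operator that averages out feature $i$ under its marginal, and set

$$D_i=I-E_i,\qquad \Pi_S=\prod_{i\notin S}E_i,\qquad \Delta=\sum_{i=1}^nD_i .$$

These operators commute, and $V_f(x,S)=\Pi_Sf(x)$. The functions $f_T=\big(\prod_{i\in T}D_i\big)\Pi_Tf$ satisfy

$$\Pi_Sf=\sum_{T\subseteq S}f_T,\qquad D_if_T=\mathbf 1[i\in T]\,f_T,\qquad \Delta f_T=|T|\,f_T.\tag{2}$$

Thus $f_T(x)$ is the Harsanyi dividend of $T$ in the game $V_f(x,\cdot)$.

A **potential network** is a model $g=c+\Delta u$, where $c$ is a constant and the *potential* $u$ is any network or circuit. For a baseline $a$, this reads

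$$g(x)=c+\sum_{i=1}^n\big(u(x)-u(x_1,\dots,x_{i-1},a_i,x_{i+1},\dots,x_n)\big).$$

## 4 Exact SHAP for Potential Networks: A Complete Class

**Theorem 1.** *Let $P$ be a product distribution.*

1. *If $g=c+\Delta u$, then $\mathbb E_Pg=c$ and $\phi_ig=D_iu$ for all $i$. Hence the prediction and all SHAP values require at most $nq+1$ parallel evaluations of $u$.*
2. *Every model $f$ equals $c+\Delta u$ for a potential such that $u(x)$ is a signed sum of $2n$ SHAP values of $f$. These are taken at $n+1$ inputs obtained from $x$ by fixing coordinates.*

*Proof sketch.* There is an operator $G$ with $\phi_i=D_iG$ that inverts $\Delta$ up to constants. This gives the first part. For the second, recover $Gf$ by summing its increments along a path (Appendix B).

The first part is the Hart–Mas-Colell identity, written for product distributions. The second shows that no larger tractable class exists. For polynomially bounded $q$, a family of models has polynomial-size SHAP circuits under $P$ if and only if it has polynomial-size potentials.

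A potential can also certify explanations of a model that we do not wish to change.

**Corollary 1.** *For any $f$, $u$ and $c$, let $e=f-c-\Delta u$. Then*

$$\|\phi_if-D_iu\|_\infty\le2\|e\|_\infty,\qquad \sum_i\mathbb E_P(\phi_if-D_iu)^2\le\mathbb E_P\,e^2 .$$

The residual $e$ contains no sum over coalitions. Bounding it is an ordinary network verification query, and one such query bounds the SHAP error on all inputs.

## 5 From Arbitrary Models to Potential Networks

> **Conversion (problem statement).** Given a model $f:\mathcal X\to[-1,1]$, a distribution $P$ and $\varepsilon\in(0,1)$, construct a model $g$ with $\|g-f\|_\infty\le\varepsilon$ whose predictions and exact SHAP values are efficiently computable at every input.

The tolerance cannot be dropped. Under the uniform distribution, $g(x)-\sum_i\phi_ig(x)$ is within $\varepsilon$ of the mean of $f$. A running time polynomial in $\log(1/\varepsilon)$ would therefore solve #SAT.

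### 5.1 Baselines and independent features

**Algorithm 1: Conversion to a potential network**

*Input:* a model $f$, a product distribution $P$ and a sample size $N$.

1. For $t=1,\dots,N$, draw $r_t$ uniformly from $[n]$, a uniform set $S_t$ of size $r_t$, and $z_t\sim P$.
2. Set $c=\frac1N\sum_tf(z_t)$ and $u=\frac1N\sum_t\frac n{r_t}f_{S_t,z_t}$.
3. Return $g=c+\Delta u$.

**Theorem 2.** *Let $f:\mathcal X\to[-1,1]$ be arbitrary and let $P$ be a product distribution. For a suitable $N=O(n^2\varepsilon^{-2}\log(|\mathcal X|/\delta))$, the output of Algorithm 1 satisfies $\|g-f\|_\infty\le\varepsilon$ with probability at least $1-\delta$. For every outcome of the sampling, $g$ is self-explaining over $f$ with overhead $N(nq+1)$.*

*Proof sketch.* Up to a constant, the potential of $f$ is the expectation of $(n/r)f_{S,z}$. Applying $\Delta$ to this term gives a function bounded by $2n$, so the sample mean concentrates at all inputs simultaneously (Appendix C.1).

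It matters that we sample the *potential*. An ordinary Monte Carlo estimate of the attributions need not be the SHAP vector of any model. For example, take $f=x_1x_2$ with baseline $0$. One sampled permutation gives $(0,x_1x_2)$, but every model whose attributions have this sum splits it equally.

Theorem 2 has three immediate consequences.

- Every $\pm1$-valued classifier, including a binarized network of any width and depth, has a self-explaining score that makes **the same decision on every input**.
- For constant-depth threshold networks, this score and its exact SHAP values are computed by polynomial-size threshold circuits of constant depth.
- Every bounded network has a certificate as in Corollary 1, with $\|e\|_\infty\le\varepsilon$ and polynomial overhead.

The class is also provably beyond the reach of the earlier methods.

**Proposition 1.** *Let $P$ be uniform on Boolean inputs.*

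1. *Computing a single value $V_g(x,S)$ of a potential network is #P-hard.*
2. *Some potential networks of polynomial size and constant depth have TT rank $2^{\Omega(n)}$ in every ordering of the features.*

### 5.2 Dependent features, interactions and masked inputs

For a mixture of product distributions, each component has its own Laplacian. The converted model must have a small potential for all of them at once, although they do not commute.

**Theorem 3.** *Let $P_1,\dots,P_k$ be product distributions, with $k\le n$ and marginal supports of size at most $q$. For every $f:\mathcal X\to[-1,1]$ there is a model $g$ with $\|g-f\|_\infty\le\varepsilon$ that is self-explaining over $f$ under every mixture of $P_1,\dots,P_k$. The overhead is*

$$K=(nq)^{O(k)}\,\varepsilon^{-2}\log(|\mathcal X|/\delta).$$

*A randomized algorithm finds $g$ with probability at least $1-\delta$, in time polynomial in $K$ and the input size.*

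This covers empirical distributions on $k$ background points, and naive Bayes distributions with $k$ latent classes.

*Proof sketch.* The operator $\Delta_1(\Delta_2-1)\cdots(\Delta_k-k+1)$ is unchanged when the components are permuted. Each $\Delta_j$ is therefore a left factor of it. We invert this operator, up to functions of fewer than $k$ features, by Kergin interpolation [17, 18] of the multilinear extension of $f$. The inverse is a positive combination of restrictions, which we sample (Appendix C.3).

**Corollary 2.** *For a product distribution, the overhead of Theorem 3 suffices to make all Shapley interaction indices [19] of order at most $k$, and the order-$k$ Shapley–Taylor index [20], exact simultaneously.*

If a model is told which features are absent, no assumption on the distribution is needed, and its predictions need not change.

**Corollary 3.** *Let $v(x,S)$ be the expected output of a randomized circuit that reads $(S,x_S)$ and outputs a number in $[-1,1]$. Suppose $v(x,[n])=f(x)$, where $f$ is given by a circuit. Then there is a value function $\tilde v$, depending only on $(S,x_S)$, with*

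$$|\tilde v-v|\le\varepsilon\qquad\text{and}\qquad\tilde v(x,[n])=f(x).$$

*Both $\tilde v$ and its exact Shapley values have deterministic circuits of size polynomial in $n$, $\log|\mathcal X|$, $1/\varepsilon$ and the given circuit sizes.*

Here $v$ may be the marginal value function of any samplable distribution, or the conditional one when conditionals can be sampled. We do not claim that $\tilde v$ is itself induced by a distribution.

## 6 A Fine-Grained Analysis of the Cost of Exactness

We now ask which explanation tasks admit such conversions. A *task* is a finite set of questions about a model, each with an answer that is linear in the model. For an attribution method, there is one question per input. It asks for the prediction and all attributions at that input.

A **black-box conversion of cost $\tau$** assigns to each $f:\{0,1\}^n\to\{\pm1\}$:

- a real-valued model $\tilde f$ with $\tilde f(x)f(x)>0$ for all $x$, and
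- an advice string of $\tau$ bits.

One deterministic procedure, given the advice, must answer any question about $\tilde f$ exactly using at most $\tau$ adaptive queries to $f$. The advice may depend arbitrarily on $f$, and computation is unlimited. Theorems 2 and 3 give such conversions, with the random sample as advice.

**Theorem 4.**

1. ***Value functions.*** *Making all values $V_{\tilde f}(x,S)$ exact under the uniform distribution requires cost $2^{\Omega(n)}$.*
2. ***Dependent features.*** *For $4\le k\le n/2$ there is an empirical distribution on $k$ points, of TT rank at most $3$, for which exact SHAP requires*
$$\tau+2\ \ge\ \frac1{3n}\left(\frac{\lfloor n/k\rfloor}{2^{14}k}\right)^{k/18}.$$
3. ***Semivalues.*** *Fix $\mu$. Suppose $m(s)$ agrees with a rational function for all large integers $s$. Then under any product distribution, every $f:\mathcal X\to[-1,1]$ is uniformly $\varepsilon$-close to a model that is self-explaining for $\phi^\mu$, with overhead $\mathrm{poly}(n,q,\log|\mathcal X|,1/\varepsilon)$. Otherwise there is no black-box conversion of polynomial cost, even for the baseline $0^n$. For the Banzhaf value, the cost is $2^{\Omega(n)}$.*

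**Key takeaways.**

1. **The value function must be bypassed.** The algorithms for trees, circuits and tensor networks rely on tractable expectations. No black-box conversion can provide these.
2. **The number of mixture components sets the price.** For $k$ between a large constant and $n^{0.49}$, the optimal worst-case cost is $n^{\Theta(k)}$. Taking $k$ to be a small multiple of $\sqrt n$ gives cost $2^{\Omega(\sqrt n)}$ for a TT distribution of rank $3$.
3. **Shapley is easier than Banzhaf here.** Algorithms based on expectations favor the Banzhaf value [22], and our result reverses this order. Beta semivalues [21], with density proportional to $t^{a-1}(1-t)^{b-1}$, have polynomial cost exactly when $b$ is an integer.

*Proof sketch.* A cheap conversion yields two converted models whose answers differ on few questions. Their difference is a nonzero model whose predictions and explanations are both sparse. We prove three uncertainty principles that exclude such models.

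With $k$ background points, a sparse model must spread away from a typical point in $k$ disjoint sets of directions, and a random choice of directions prevents this. For a semivalue, sparsity forces $m$ to be a ratio of low-degree polynomials on a long interval (Appendix D).

## 7 Limitations and Future Work

A converted model is tied to its background distribution, whereas the algorithm of [5] lets the distribution be chosen afterwards. Theorem 4(2) shows that a polynomial-cost black-box conversion cannot serve all baselines at once. Our lower bounds do not exclude constructions that exploit the internal structure of a network.

The exact values are those of the converted real-valued model. They are within $2\varepsilon$ of the values of the original. The polynomial overhead in Theorem 2 is large, so its role is to establish expressivity. In practice one could train the potential directly, at $n+1$ evaluations per example for a baseline. We have not studied how well this optimization behaves.

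## 8 Conclusion

For baseline SHAP and independent features, exact and efficient explanations are compatible with the expressive power of general neural networks, up to a small uniform error. Potential networks achieve this, and they contain every other class with small SHAP circuits. For black-box constructions, the same holds for bounded mixtures and for semivalues with rational moments, and it fails for general TT distributions and for all other semivalues.

# Appendix

**Appendix A** discusses related work. **Appendix B** proves the results of Section 4, **Appendix C** those of Section 5, and **Appendix D** proves Theorem 4.

## A Extended Related Work

**Exact and approximate SHAP.** The closest work in purpose is [5], together with the architectures of [10, 11, 12]. To our knowledge, no earlier class with exact SHAP was shown to approximate all bounded polynomial-size networks with polynomial overhead. Sampling [16] and learned explainers [13] apply to all models but are not exact. Verified SHAP [9] computes provable bounds for a given network.

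Van den Broeck et al. [3] show that computing SHAP under *all* product distributions is equivalent to computing expectations under all of them. Proposition 1 is consistent with this, because a potential network is built for one distribution.

**Potentials.** The potential is due to Hart and Mas-Colell [14], and potentials for semivalues appear in [24]. Stern and Tettenhorst [23] relate Shapley values to the hypercube Laplacian. Applying a Markov generator to a trial function to obtain a function of known mean is the idea behind zero-variance Monte Carlo [25].

**Proof techniques.** Identity (5) below is the Newton form of Kergin interpolation [17, 18]. Black-box conversions resemble local filters [26]. The treatment of frequently queried points in Lemma 5 is modeled on [27]. Appendix D.4 uses the symmetrization of [28].

## B Exact SHAP for Potential Networks

Let $M_r$ be the average of $\Pi_S$ over sets of size $r$, and let $G=\sum_{r=1}^nM_r/r$.

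**Lemma 1.** *We have $\phi_i=D_iG$ and $\Delta G=G\Delta=I-\Pi_\emptyset$.*

*Proof.* The operator $D_i\Pi_T$ equals $\Pi_T-\Pi_{T\setminus\{i\}}$ if $i\in T$, and is zero otherwise. For $|T|=r$, the coefficient of $\Pi_T$ in $G$ is $(r-1)!(n-r)!/n!$. Comparing with (1) gives $\phi_i=D_iG$.

Summing the formula for $D_i\Pi_T$ over $i$ and averaging over $T$ gives $\Delta M_r=r(M_r-M_{r-1})$. Hence $\Delta G$ telescopes to $M_n-M_0=I-\Pi_\emptyset$. All the operators commute. ∎

**Proof of Theorem 1.** Since $\Pi_\emptyset\Delta=0$, the mean of $c+\Delta u$ is $c$. Since $D_i$ annihilates constants,

$$\phi_i(c+\Delta u)=D_iG\Delta u=D_i(u-\Pi_\emptyset u)=D_iu .$$

For the second part, let $w=Gf$, so that $f=\mathbb E_Pf+\Delta w$. If $x$ and $x'$ differ only in coordinate $i$, then $E_iw(x)=E_iw(x')$. Hence $w(x)-w(x')=\phi_if(x)-\phi_if(x')$.

Fix $z\in\mathcal X$ and put $h_i=(x_1,\dots,x_i,z_{i+1},\dots,z_n)$. Then

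$$u(x):=\sum_{i=1}^n\big(\phi_if(h_i)-\phi_if(h_{i-1})\big)=w(x)-w(z),$$

and so $\Delta u=\Delta w$. ∎

**Proof of Corollary 1.** By linearity, $\phi_if-D_iu=\phi_ie$, which gives the first bound. In $L^2(P)$ the $D_i$ are commuting orthogonal projections, so the eigenvalues of $\Delta$ are nonnegative integers. With $w=Ge$,

$$\sum_i\|D_iw\|^2=\langle w,\Delta w\rangle\le\|\Delta w\|^2=\|e-\mathbb E_Pe\|^2\le\|e\|^2.\qquad∎$$

## C Converting Arbitrary Models

**Lemma 2.** *Let $Y$ be a random function on $\mathcal X$ with $\mathbb EY=f$ and $\|Y\|_\infty\le B$. With probability at least $1-\delta$, the mean of $\lceil2B^2\varepsilon^{-2}\ln(2|\mathcal X|/\delta)\rceil$ independent copies of $Y$ is uniformly within $\varepsilon$ of $f$.*

*Proof.* Apply Hoeffding's inequality at each input and take a union bound. ∎

### C.1 Proof of Theorem 2

The output $g$ is the mean of $N$ copies of $Y=f(z)+\frac nr\Delta f_{S,z}$. Averaging $f_{S,z}$ over $z$ gives $\Pi_Sf$. By Lemma 1, $\mathbb EY=\Pi_\emptyset f+\Delta Gf=f$.

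The function $f_{S,z}$ depends on only $r$ features, so $\|\Delta f_{S,z}\|_\infty\le2r$. Thus $\|Y\|_\infty\le2n+1$, and Lemma 2 applies.

For every sample, Theorem 1 gives $\phi_ig=D_iu$. Both $g$ and the $D_iu$ are affine combinations of the functions $f_{S_t,z_t}$ and of their restrictions at one further coordinate. There are at most $N(nq+1)$ of these. ∎

### C.2 Proof of Proposition 1

Given a Boolean formula $C(x)$, add a feature $b$ and let $u=(2b-1)C(x)$. Then $g=\Delta u=(2b-1)(C+\Delta C)$. Fixing $b=1$ and averaging over $x$ gives the fraction of satisfying assignments of $C$.

For the second part, take a bounded-degree edge expander on $[n]$. Let $f(x)=(-1)^{\sum x_ix_j}$, where the sum runs over its edges. This function has a polynomial-size threshold network with two hidden layers. Let $g$ be its conversion with $\varepsilon=1/2$.

In any ordering, $\Omega(n)$ edges cross the middle cut. Since degrees are bounded, we can greedily select among them an induced matching of size $t=\Omega(n)$. Set all other features to zero.

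Across the cut, $f$ becomes a Hadamard matrix of order $H=2^t$, all of whose singular values equal $\sqrt H$. The corresponding matrix of $g$ is at squared Frobenius distance at most $H^2/4$ from it. By the Eckart–Young theorem, its rank is at least $3H/4$. The TT rank is at least the rank of this matrix. ∎

### C.3 Proof of Theorem 3

Write $E_{j,i}$, $D_{j,i}$ and $\Delta_j$ for the operators of $P_j$. Operators on different coordinates commute. On the same coordinate,

$$D_{j,i}E_{l,i}=0,\qquad D_{j,i}D_{l,i}=D_{j,i},\tag{3}$$

because $E_{l,i}h$ does not depend on $x_i$. For $J\subseteq[k]$ define

$$L_J=\sum_{\iota:J\to[n]\text{ injective}}\ \prod_{j\in J}D_{j,\iota(j)},$$

and abbreviate $L_s=L_{[s]}$, with $L_0=I$.

**Lemma 3.** *For every ordering $j_1,\dots,j_k$ of $[k]$,*

$$L_k=\Delta_{j_1}(\Delta_{j_2}-1)\cdots(\Delta_{j_k}-k+1).\tag{4}$$

*Proof.* For $l\notin J$, expand $L_J\Delta_l=\sum_iL_JD_{l,i}$. The terms with $i$ outside the image of $\iota$ sum to $L_{J\cup\{l\}}$. By (3), the remaining terms sum to $|J|L_J$. Hence $L_{J\cup\{l\}}=L_J(\Delta_l-|J|)$, and (4) follows by induction. ∎

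A *coloring* is a map $\gamma:[n]\to\{0,\dots,k\}$, and $n_j$ denotes the size of its class $j$. Let $\Pi_\gamma=\prod_{i:\gamma(i)\ne0}E_{\gamma(i),i}$.

**Lemma 4.** *There are weights $w_s(\gamma)\ge0$, of total mass at most $(n+1)^k$, such that every $f$ satisfies*

$$f=\sum_{s=0}^k\sum_\gamma w_s(\gamma)\,L_s\Pi_\gamma f .$$

*The weights are explicit rationals that depend only on $s$ and the class sizes. For $s<k$, they vanish unless $n_0=s$.*

*Proof.* Let $F(\pi)=\sum_yf(y)\prod_i\pi_i(y_i)$, where $\pi_i\in\mathbb R^{\mathcal X_i}$. Fix $x$ and identify it with its tuple of point masses. Let $p_j$ be the tuple of marginals of $P_j$. Define the iterated directional derivatives

$$H_s=\partial_{x-p_1}\cdots\partial_{x-p_s}F .$$

For points $b_0,\dots,b_s$, let $[b_0,\dots,b_s]H=\int H(\sum_j\lambda_jb_j)\,d\lambda$. The integral is over the standard simplex, of volume $1/s!$. For $s=0$ it is evaluation at $b_0$.

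Fix $\lambda_1,\dots,\lambda_s$, and put $y=\sum_{j\le s}\lambda_jp_j$ and $\eta=1-\sum_{j\le s}\lambda_j$. The fundamental theorem of calculus gives

$$H_s(y+\eta x)-H_s(y+\eta p_{s+1})=\int_0^\eta H_{s+1}\big(y+(\eta-\sigma)p_{s+1}+\sigma x\big)\,d\sigma .$$

Integrating over $\lambda_1,\dots,\lambda_s$ yields

$$[p_1,\dots,p_s,x]H_s=[p_1,\dots,p_{s+1}]H_s+[p_1,\dots,p_{s+1},x]H_{s+1}.$$

Since $[x]H_0=f(x)$, iteration gives

$$f(x)=\sum_{s=0}^{k-1}[p_1,\dots,p_{s+1}]H_s+[p_1,\dots,p_k,x]H_k.\tag{5}$$

The function $F$ is linear in each block $\pi_i$, so the $s$ derivatives in $H_s$ fall on distinct blocks. Expanding the other blocks gives

$$H_s\Big(\lambda_0x+\sum_{j=1}^k\lambda_jp_j\Big)=\sum_{\gamma:\,n_0\ge s}\lambda_0^{n_0-s}\prod_{j=1}^k\lambda_j^{n_j}\;(L_s\Pi_\gamma f)(x).\tag{6}$$

Here we used (3): a term of $L_s\Pi_\gamma$ vanishes unless the image of $\iota$ lies in class $0$.

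Substituting (6) into (5) defines the weights as integrals of monomials over simplices. In the terms with $s<k$ we have $\lambda_0=0$, so only $n_0=s$ contributes.

Finally, multiplying each coefficient in (6) by $\binom{n_0}s\ge1$ and summing over $\gamma$ gives $\binom ns(\sum_j\lambda_j)^{n-s}=\binom ns$. The total mass is therefore at most $\sum_{s\le k}\binom ns\le(n+1)^k$. ∎

**Construction.** Let $A$ be the total mass. Draw $(s,\gamma)$ with probability $w_s(\gamma)/A$. This takes time $n^{O(k)}$, by first drawing the class sizes. Let $S=\gamma^{-1}(0)$, and draw each $z_i$ with $i\notin S$ from the $i$-th marginal of $P_{\gamma(i)}$.

Put $Y=A\,L_sf_{S,z}$. Then $\mathbb EY=f$ and $\|Y\|_\infty\le(n+1)^k(2n)^k$. Let $g$ be the sample mean given by Lemma 2.

**Correctness.** By linearity, it suffices to explain each term $h=L_sf_{S,z}$ under each component $P_j$.

If $s=k$, use (4) with $j_1=j$. Theorem 1 then gives

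$$\phi_ih=D_{j,i}(\Delta_{j_2}-1)\cdots(\Delta_{j_k}-k+1)f_{S,z}.$$

If $s<k$, then $h$ depends on fewer than $k$ features. Its SHAP values are given by (1) applied to those features alone.

**Complexity.** In both cases we use only restrictions of $f_{S,z}$ that fix at most $k$ further coordinates, to values in the marginal supports. There are at most $(1+nkq)^k$ of these per sample. ∎

### C.4 Proofs of Corollaries 2 and 3

**Corollary 2.** Apply the preceding construction with $P_1=\dots=P_k=P$. Terms that depend on fewer than $k$ features are handled directly. The others have the form $h=L_ku$, where $L_k=\prod_{s=0}^{k-1}(\Delta-s)$.

The Shapley interaction index of a set $A$ with $1\le|A|\le k$ is $\sum_{T\supseteq A}h_T/(|T|-|A|+1)$. By (2), it equals

$$\prod_{i\in A}D_i\prod_{0\le s<k,\ s\ne|A|-1}(\Delta-s)\,u .$$

For $|A|<k$, the Shapley–Taylor index is $h_A$, which is zero. For $|A|=k$, it is $\sum_{T\supseteq A}h_T/\binom{|T|}k=k!\prod_{i\in A}D_iu$. Each expression fixes at most $2k$ further coordinates. ∎

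**Corollary 3.** Regard $v$ as a model on $\prod_i(\mathcal X_i\cup\{\bot\})$, where $\bot$ marks an absent feature. By Lemma 2, an average over polynomially many fixed random seeds is uniformly within $\varepsilon/2$ of $v$. Apply Theorem 2 to this average with baseline $\bot^n$. We obtain $g=c+\Delta u$ within $\varepsilon$ of $v$.

Let $\tilde v$ equal $f$ on complete inputs and $g$ elsewhere. At a complete input $x$, this changes only the value of the grand coalition. The Shapley values of $\tilde v(x,\cdot)$ are therefore $D_iu(x)+(f(x)-g(x))/n$. ∎

## D The Cost of Exactness

We identify points of $\{0,1\}^n$ with subsets of $[n]$, and write $x^i$ for $x$ with bit $i$ flipped.

### D.1 From conversions to sparse models

**Lemma 5.** *Suppose a task with question set $Q$ has a black-box conversion of cost $\tau$. Let $\mathcal Y\subseteq\{0,1\}^n$ have size at least $\tau+2$. Then there are a model $g$ and a point $y\in\mathcal Y$ such that $g(y)\neq0$ and at most $2(\tau+2)^3|Q|/|\mathcal Y|$ questions about $g$ have a nonzero answer.*

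*Proof.* Put $s=\tau+2$. Some advice string is shared by a family $\mathcal F$ of at least $2^{2^n-\tau}$ classifiers.

For $f\in\mathcal F$, call a point *heavy* if it is queried on more than $2s^2|Q|/|\mathcal Y|$ questions. There are at most $\tau|Q|$ queries in total, so at most $|\mathcal Y|/(2s)$ points are heavy. A random $s$-subset of $\mathcal Y$ avoids them with probability at least $1/2$.

Some $s$-subset $Y$ therefore contains no heavy point for at least half of $\mathcal F$. This is more than $2^{2^n-s}$ classifiers, so two of them, $f_1\ne f_2$, agree outside $Y$.

Let $g=\tilde f_1-\tilde f_2$. It is nonzero wherever $f_1$ and $f_2$ differ. A question whose run on $f_1$ avoids $Y$ has the same run on $f_2$, so by linearity its answer for $g$ is zero. At most $2s^3|Q|/|\mathcal Y|$ runs on $f_1$ meet $Y$. ∎

In each application below, the claimed bound is immediate if $\tau+2>|\mathcal Y|$.

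**Lemma 6.** *If a function on a hypercube differs across at most $e$ edges, then it equals its most frequent value at all but at most $2e$ points.*

*Proof.* Every other level set contains at most half of the cube. By the edge-isoperimetric inequality, it has at least as many boundary edges as points. Each edge is counted at most twice. ∎

### D.2 Value functions

Here $Q=\{0,1,*\}^n$, and the answers are averages over subcubes.

A nonzero $g$ has at least $2^n$ nonzero subcube averages. Indeed, among $g|_{x_n=0}$, $g|_{x_n=1}$ and their mean, at least two functions are nonzero, and induction applies.

Lemma 5 with $\mathcal Y=\{0,1\}^n$ gives $2(\tau+2)^3\ge(4/3)^n$. ∎

### D.3 Dependent features

Let $\ell=\lfloor n/k\rfloor$ and $\theta=\ell/(256k)$. We may assume $\theta\ge1$. Take consecutive disjoint blocks $B_1,\dots,B_k$ of size $\ell$. Let $a_j$ be the indicator vector of $B_j$, and let $P$ be uniform on $a_1,\dots,a_k$.

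At any cut, a prefix of some $a_j$ has not begun its block of ones, is inside it, or has completed it. Prefixes of the same kind have the same completions. Hence $P$ has TT rank at most $3$.

Let $\mathcal Y$ consist of the points with at least $\ell/2$ ones in every block, so $|\mathcal Y|\ge2^{n-k}$.

**Lemma 7.** *Suppose $g(y)\ne0$ for some $y\in\mathcal Y$. Let $Z$ be the set of inputs at which $g$ or one of its SHAP values is nonzero. Then $5n^2|Z|\ge\theta^{k/6}$.*

*Proof.* Assume $5n^2|Z|<\theta^{k/6}$, and note that $\theta^{k/6}\le2^\ell$.

**Step 1: a sparse potential for each baseline.** By Lemma 1, $g=g(a_j)+\Delta_ju_j$ for some $u_j$. Take $i\in B_j$ and an input with $x_i=0$. Every baseline other than $a_j$ agrees with $x$ at $i$, so

$$\phi_ig(x)=\tfrac1k\big(u_j(x)-u_j(x^i)\big).$$

Thus $u_j$ differs across at most $\ell|Z|$ edges in the directions of $B_j$. Apply Lemma 6 in each subcube with free coordinates $B_j$. We obtain $u_j=c_j+W_j$, where $c_j$ does not depend on the coordinates in $B_j$ and $|\operatorname{supp}W_j|\le2\ell|Z|$.

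The function $g-\Delta_jW_j=g(a_j)+\Delta_jc_j$ does not depend on the coordinates in $B_j$. Its support has size at most

$$|Z|+2\ell(n+1)|Z|\le5n^2|Z|<2^\ell .$$

It is therefore zero, and

$$g=\Delta_jW_j\qquad\text{for every }j.\tag{7}$$

Let $Z'$ be the union of the supports of $g,W_1,\dots,W_k$. Then $|Z'|\le3n|Z|$.

**Step 2: random directions.** Independently for each $j$, choose a random set $I_j$ of $2k$ coordinates among the ones of $y$ in $B_j$. Let $I=\bigcup_jI_j$. Write $d(x)$ for the Hamming distance from $x$ to $y$, and $d_I(x)$ for the part of it inside $I$. Define the *height*

$$\omega(x)=3d_I(x)-d(x).$$

Any $t$ given coordinates all lie in $I$ with probability at most $(4k/\ell)^t$. If $d=d(x)\ge k\ge4$, then $\omega(x)\ge-2$ requires $d_I(x)\ge d/6$. This has probability at most

$$2^d(4k/\ell)^{d/6}=\theta^{-d/6}\le\theta^{-k/6}.$$

By a union bound, we can fix $I$ such that

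$$x\in Z'\text{ and }\omega(x)\ge-2\quad\Longrightarrow\quad d(x)<k.\tag{8}$$

**Step 3: the points of maximal height.** For the point mass $\delta_z$,

$$\Delta_j\delta_z=|\{i:z_i\ne a_{j,i}\}|\,\delta_z-\sum_{i:\,z_i=a_{j,i}}\delta_{z^i}.$$

A term raises the height by $2$ exactly when it flips a coordinate $i\in I_j$ with $z_i=1$. Every other term raises it by at most $1$. Define $U_j\delta_z=\sum_{i\in I_j:z_i=1}\delta_{z^i}$.

Let $h_j$ be the maximal height on $\operatorname{supp}W_j$, and let $W_j'$ be the part of $W_j$ at that height. By (7), $g$ vanishes above height $h_j+2$, and its part at height $h_j+2$ is $-U_jW_j'$. Since $g(y)\neq0$ and $\omega(y)=0$, we have $h_j\ge-2$. By (8), every point of $\operatorname{supp}W'_j$ has fewer than $k$ zeros in $I_j$.

A direct count shows that $U_j^{\top}U_j-U_jU_j^{\top}$ is diagonal, with entry $2k-2t$ at a point with $t$ zeros in $I_j$. Therefore $\|U_jW_j'\|_2^2\ge2\|W_j'\|_2^2>0$.

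So $h_j+2\ge0$ is the maximal height on $\operatorname{supp}g$, and every point of the support at that height has a zero in $I_j$. This holds for all $j$. Such a point has $d(x)\ge k$, contradicting (8). ∎

Lemma 5 supplies such a $g$ with $|Z|\le2^{k+1}(\tau+2)^3$. By Lemma 7,

$$(\tau+2)^3\ge\frac{(\theta/64)^{k/6}}{10n^2},$$

which gives Theorem 4(2). ∎

### D.4 Semivalues

For a product distribution, (2) gives

$$\phi_i^\mu f=\sum_{T\ni i}m(|T|)f_T=D_i\,m(\Delta)f.\tag{9}$$

**Rational moments suffice.** Suppose $m=A/B$ on the integers $s\ge s_0$, for real polynomials $A$ and $B$. Enlarge the integer $s_0\ge1$ so that it exceeds the real part of every root of $B$. Then multiply both polynomials by $\prod_{j=0}^{s_0-1}(s-j)$. Now $Bm=A$ on all nonnegative integers. By (9),

$$\phi_i^\mu\big(B(\Delta)u\big)=D_iA(\Delta)u\qquad\text{for every }u.\tag{10}$$

Apply partial fractions to $1/B$, together with

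$$(s-\alpha)^{-j}=\frac1{(j-1)!}\int_0^1t^{s-\alpha-1}\ln^{j-1}(1/t)\,dt .$$

This gives a real integrable function $\kappa$ with $1/B(s)=\int_0^1t^{s-s_0}\kappa(t)\,dt$ for $s\ge s_0$. For $|S|\ge s_0$, put

$$b_S=\int_0^1t^{|S|-s_0}(1-t)^{n-|S|}\kappa(t)\,dt .$$

Then $\sum_{S\supseteq T}b_S=1/B(|T|)$ whenever $|T|\ge s_0$, and $\sum_S|b_S|\le\binom n{s_0}\|\kappa\|_1$. Comparing the components in (2) gives

$$f=\sum_{|T|<s_0}f_T+\sum_{|S|\ge s_0}b_S\,B(\Delta)\Pi_Sf .$$

By inclusion–exclusion, the first sum is a combination of the functions $\Pi_Sf$ with $|S|<s_0$, of total absolute weight $n^{O(1)}$. Sample all terms in proportion to their absolute weights, replace $\Pi_Sf$ by $f_{S,z}$ with $z\sim P$, and apply Lemma 2.

Each sampled term either depends on fewer than $s_0$ features, or is explained by (10). As $s_0$, $\deg A$ and $\deg B$ are constants, the overhead is polynomial.

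**Rational moments are necessary.** Take the baseline $0^n$, and let $\mathcal Y$ consist of the sets of size $\lfloor n/2\rfloor$. Lemma 5 gives $g$ and $y\in\mathcal Y$ with $g(y)\ne0$. The set $Z$ of inputs with a nonzero answer has size at most $2(n+1)(\tau+2)^3$.

Let $u=m(\Delta)g$. By (9), $u$ differs across at most $n|Z|$ edges. Lemma 6 gives $u=c+W$, where $c$ is constant and

$$N:=|\operatorname{supp}g\cup\operatorname{supp}W|\le3n|Z|.$$

Write $\hat g(T)=\sum_{z\subseteq T}(-1)^{|T|-|z|}g(z)$. For this baseline, $g_T(x)=\hat g(T)\prod_{i\in T}x_i$. Hence

$$\hat W(T)=m(|T|)\,\hat g(T)\qquad\text{for }T\ne\emptyset.\tag{11}$$

**Lemma 8.** *Let $r$ and $b\le n/2$ be positive integers with $N<(n/2b)^r$. Then there are an integer $t_0$ with $|y|-\log_2N\le t_0\le|y|$, and polynomials $A$ and $B\not\equiv0$ of degree at most $2r-2$, such that $B(s)m(s)=A(s)$ for $s=t_0+1,\dots,t_0+b$.*

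*Proof.* A nonzero multilinear polynomial $p$ with at most $N$ monomials is nonzero at some Boolean point with at most $\log_2N$ zeros. To see this, write $p=p_0+x_1p_1$. If $p_0+p_1\not\equiv0$, set $x_1=1$. Otherwise $p_0=-p_1$ has at most $N/2$ monomials, and we set $x_1=0$. Continue by induction.

Apply this to $T\mapsto\sum_{z\subseteq T}(-1)^{|z|}g(z)$ on the subsets of $y$. This polynomial is nonzero because $g(y)\ne0$. We obtain $T_0\subseteq y$ with $\hat g(T_0)\ne0$ and $|y\setminus T_0|\le\log_2N$. Let $t_0=|T_0|$.

Choose a random $b$-subset $I$ of the complement of $y$. A set with at least $r$ elements outside $y$ lies within $y\cup I$ with probability at most $(2b/n)^r$. We can therefore fix $I$ so that every $z\subseteq y\cup I$ in either support satisfies $|z\cap I|<r$.

For $R\subseteq I$, the functions

$$\Gamma(R)=(-1)^{t_0+|R|}\,\hat g(T_0\cup R),\qquad \Lambda(R)=(-1)^{t_0+|R|}\,\hat W(T_0\cup R)$$

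are then polynomials of degree less than $r$ in the indicator vector of $R$. By (11), $\Lambda\Gamma=m(t_0+|R|)\,\Gamma^2$ for $R\neq\emptyset$.

Average this identity over the sets $R$ of size $j$. A multilinear monomial of degree $d$ averages to $\binom jd/\binom bd$. So $\Lambda\Gamma$ and $\Gamma^2$ average to polynomials in $j$ of degree at most $2r-2$. The second is nonzero, since its value at $j=0$ is $\hat g(T_0)^2$. Substituting $j=s-t_0$ completes the proof. ∎

*The Banzhaf value.* Take $r=\lfloor n/16\rfloor$ and $b=4r$. If $N<2^r$, Lemma 8 shows that $2^{1-s}B(s)-A(s)$ has $4r$ real zeros. By Rolle's theorem, its derivative of order $2r-1$ has at least $2r+1$ zeros. That derivative is $2^{-s}$ times a nonzero polynomial of degree at most $2r-2$, a contradiction. Hence $N\ge2^{\lfloor n/16\rfloor}$ and $\tau=2^{\Omega(n)}$.

*General semivalues.* Suppose the cost is polynomial, so that $N\le n^C$ for an integer $C$ and all large $n$. Apply Lemma 8 with $b=\lfloor\sqrt n\rfloor$ and $r=2C+1$. For each large $n$, it gives $B_nm=A_n$ on the integer interval

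$$J_n=\big[\lfloor n/2\rfloor+1,\ \lfloor n/2\rfloor+\sqrt n/2\big].$$

Consecutive intervals share more than $4r$ integers, so $A_nB_{n+1}\equiv A_{n+1}B_n$. All the ratios $A_n/B_n$ thus equal one rational function $A/B$. Each $B_n$ has fewer than $2r$ roots, so $Bm=A$ on a set of integers of density one.

The function $m(s)=\int_{(0,1]}t^{s-1}d\mu(t)$ is bounded and analytic on $\operatorname{Re}s>1$. So is $(Bm-A)/s^{2r}$. By the Blaschke condition, the integer zeros $s_j\ge2$ of a nonzero bounded analytic function on this half-plane satisfy $\sum_j1/s_j<\infty$.

A set of density one violates this condition. Hence $Bm\equiv A$, and $m$ agrees with a rational function for all large $s$. This completes the proof of Theorem 4. ∎
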